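\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\K}{\mathbb{K}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\UU}{\mathbf{U}}
\newcommand{\VV}{\mathbf{V}}
\newcommand{\WW}{\mathbf{W}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\QQ}{\mathbf{Q}}
\newcommand{\RR}{\mathbf{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\PhiMat}{\Phi_{m,p,n}}
\newcommand{\fin}{\hfill$\triangleleft$}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\im}{im}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
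\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\title{Near-Optimal and Discrete Polyadic Decompositions of\\ Long Matrix Multiplication Tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fix $m,p\geq3$. An algorithm that multiplies an $m\times p$ matrix by a $p\times n$ matrix with $F$ bilinear multiplications applies $F$ linear forms to the first matrix. We call them its first factors. In this paper, we determine which lists of first factors support asymptotically optimal algorithms as $n\to\infty$. Let $\kappa$ be the largest ratio between the number of first factors on a hypersurface and the degree of that hypersurface. This number is the same for equivalent algorithms. Over any field, we prove that every algorithm has $F-(m+p)n\geq c\kappa$, and that every list of $F$ linear forms supports an algorithm with $F-(m+p)n\leq C\kappa\log(2F/\kappa)$. We deduce that the rank of the tensor over a field $\K$ is
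\[
(m+p)\,n+\Theta\big(n^{1-1/(mp-1)}+n/\lvert\K\rvert\big).
\]
For instance, the real rank for $3\times3$ by $3\times n$ matrices is $6n+\Theta(n^{7/8})$. We also find the order of the second term when the first factors are restricted to an arbitrary spanning set, and when the primes in the denominators are prescribed. In particular, for a fixed $q$ and large $n$, no optimal real algorithm is equivalent to one with coefficients in $q\Z$. All constants depend only on $m$ and $p$.
\end{abstract}

\section{Introduction}\label{sec-intro}

Applying an $m\times p$ matrix to $n$ vectors by the usual rule takes $mpn$ multiplications. It has been known since Strassen \cite{Str69} that fewer can suffice. A bilinear algorithm with $F$ multiplications amounts to a decomposition of the matrix multiplication tensor $\PhiMat$ into $F$ terms of rank one, and the smallest possible $F$ is the rank of the tensor.

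Beyond the rank, one would like to know what the good decompositions look like. De~Groote \cite{deG78} proved that Strassen's is the only optimal decomposition of $\Phi_{2,2,2}$ up to a natural equivalence. Berger, Absil, De~Lathauwer, Jungers and Van~Barel \cite{Ber22} asked how many inequivalent decompositions larger tensors have, and whether a decomposition can be transformed into a discrete one, with coefficients such as $0,\pm1/2,\pm1$. They gave an equivalence test and a necessary criterion for discretizability. Their experiments on the formats $(2,3,2)$, $(3,2,3)$ and $(3,3,3)$ suggest that computed decompositions are typically inequivalent and cannot be discretized with these coefficients. Later work produced a normal form over finite fields \cite{KauMoo22}, further tests for rational and integer equivalents of a given decomposition \cite{Mor26}, and tens of thousands of inequivalent decompositions of $\Phi_{3,3,3}$ \cite{Per26}. These methods examine decompositions one at a time. They do not say what all good decompositions have in common, or how many multiplications discreteness costs.

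We study these questions for \emph{long} formats, in which $m$ and $p$ are fixed and $n$ grows. When $p=2$, the classical algorithms are due to Hopcroft and Kerr \cite{HopKer71}, and there has been recent progress on lower bounds over all fields. Shitov \cite{Shi26} proved $\rank\Phi_{2,2,n}\geq7n/2$. Yang \cite{Yan26} and Tsyganov et al.\ \cite{Tsy26} extended his argument to obtain $\rank\Phi_{3,2,n}>24n/5$, and Yang proved $\rank\Phi_{m,2,n}\geq(m+2)n+m-3$ for $n\geq m\geq4$. For $m,p\geq3$, the published bounds that we know leave the leading coefficient open. For $\Phi_{3,3,n}$, Landsberg and Ottaviani \cite{LanOtt15} give the lower bound $5n$, the substitution method applied to the bound for $\Phi_{3,2,n}$ gives $29n/5$, and Smirnov's decomposition of $\Phi_{3,3,6}$ \cite{Smi13} gives the upper bound $20n/3+O(1)$. The recent advances on exponents (see \cite{Ama26}) ignore constant factors, so they do not apply at this scale.

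Throughout the paper we assume $m,p\geq3$, and constants depend only on $m$ and $p$. Our main result is that one invariant of the equivalence class governs the quality of a decomposition. The \emph{first factors} of a decomposition are the $F$ linear forms that it applies to the $m\times p$ matrix. Their \emph{concentration} $\kappa$ is the smallest number such that, for every $d$, no hypersurface of degree $d$ contains more than $\kappa d$ of them. Given any list of $F$ linear forms over any field, let $n$ be the largest number of columns that can be handled with these first factors. We prove (Theorem~\ref{thm-main}) that
\begin{equation}\label{eq-intro1}
c\,\kappa\;\leq\;F-(m+p)n\;\leq\;C\,\kappa\log(2F/\kappa).
\end{equation}
Thus a sequence of lists supports asymptotically optimal algorithms if and only if the hypersurfaces of each fixed degree contain a vanishing fraction of its members.

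The lower bound in \eqref{eq-intro1} leads to the cost of discreteness. Suppose that the first factors must come from a spanning set $\cX$, and let $\deg\cX$ be the least degree of a hypersurface containing $\cX$. Then the least number of terms is (Theorem~\ref{thm-restricted})
\begin{equation}\label{eq-intro2}
(m+p)n+\Theta\Big(n^{1-1/(mp-1)}+\frac{n}{\deg\cX}\Big).
\end{equation}
With no restriction, this gives the rank over every field up to a constant factor in the second term. Over $\R$, it shows that the first factors of an optimal decomposition have at least $c\,n^{1/(mp)}$ distinct entries, whatever transformations are applied. We also prove that the hypothesis of the equivalence test of \cite{Ber22}, which was verified there on samples, holds for all optimal decompositions when $n$ is large.

The upper bounds come from the Leibniz rule and polynomial interpolation, and they are elementary. Most of the work is in the lower bound, which shows that \emph{every} decomposition with $F$ close to $(m+p)n$ contains an approximate partial derivative. The starting point of that proof is due to Shitov and Yang \cite{Shi26,Yan26}: normalize at a generic rank-one matrix, pass to a quotient of the kernel of the output map, and use that diagonal matrices commute. To go from the derivative to the concentration, we use Petridis's proof of Pl\"unnecke's inequality \cite{Pet12} and the containment theorem for symbolic powers \cite{ELS01,HocHun02}.

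Section~\ref{sec-preli} fixes the notation, and Section~\ref{sec-conc} introduces the concentration. The lower bound is proved in Section~\ref{sec-lower}. Decompositions with prescribed first factors are constructed in Section~\ref{sec-upper}. Section~\ref{sec-discrete} contains the results on rank, discretizability and equivalence classes.

\section{Preliminaries}\label{sec-preli}

\subsection{Polyadic decompositions and their excess}

Let $\K$ be a field, let $m,p\geq3$, and put $g=mp-1$. The letters $c,C$ denote positive constants that may change from line to line. These constants, and those implied by $O(\cdot)$ and $\Theta(\cdot)$, depend only on $m$ and $p$. In particular, they do not depend on $\K$.

An \emph{$F$-term polyadic decomposition} ($F$-PD) of $\PhiMat$ consists of matrices $\UU_r\in\K^{p\times m}$, $\VV_r\in\K^{n\times p}$ and $\WW_r\in\K^{m\times n}$, $1\leq r\leq F$, such that
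\begin{equation}\label{eq-PD}
\bA\bB=\sum_{r=1}^F\trace(\UU_r\bA)\,\trace(\VV_r\bB)\,\WW_r
\end{equation}
for all $\bA\in\K^{m\times p}$ and $\bB\in\K^{p\times n}$. Zero terms are allowed. The decomposition is \emph{optimal} if $F=\rank\PhiMat$. We call $\UU_{[F]}=(\UU_1,\ldots,\UU_F)$ its list of \emph{first factors}, and
\[
E=F-(m+p)n
\]
its \emph{excess}. Decompositions of $\Phi_{m,p,n}$ and $\Phi_{m,p,n'}$ can be applied to disjoint groups of columns of $\bB$. This gives a decomposition of $\Phi_{m,p,n+n'}$ whose excess is the sum of the two excesses. Columns can also be discarded without changing the first factors.

We number the rows of $\bA$ by $0,\ldots,m-1$ and its columns by $0,\ldots,p-1$. Let $x_{ij}(\UU)$ be the $(j,i)$ entry of $\UU$, so that $\trace(\UU\bA)=\sum_{i,j}\bA_{ij}x_{ij}(\UU)$. A \emph{form} is a homogeneous polynomial in the $g+1$ variables $x_{ij}$. The space $S_d$ of forms of degree $d$ has dimension
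\[
n_d=\binom{d+g}{g},\qquad\text{and}\qquad n_{d+1}-n_d=\frac{g}{d+1}\,n_d .
\]

\subsection{Equivalent and discrete decompositions}

We use the definitions of \cite{Ber22}. Two $F$-PDs are \emph{equivalent} if they are related by a sequence of the following \emph{invariance transformations}:
\begin{itemize}
\item a permutation of the terms;
\item a scaling $(\UU_r,\VV_r,\WW_r)\mapsto(\lambda_r\UU_r,\mu_r\VV_r,\nu_r\WW_r)$ with $\lambda_r\mu_r\nu_r=1$;
\item a trace transformation $(\UU_r,\VV_r,\WW_r)\mapsto(\QQ^{-1}\UU_r\PP,\RR^{-1}\VV_r\QQ,\PP^{-1}\WW_r\RR)$, where $\PP,\QQ,\RR$ are invertible and independent of $r$.
\end{itemize}
A real decomposition is \emph{discrete with parameter $q\in\R$} if all entries of its factors lie in $q\Z$. It is \emph{discretizable with parameter $q$} if it is equivalent to such a decomposition.

\section{The concentration of a decomposition}\label{sec-conc}

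\begin{definition}
The \emph{concentration} of a list $\UU_{[F]}$ of $F\geq1$ matrices in $\K^{p\times m}$ is
\[
\kappa(\UU_{[F]})=\max_f\ \frac{\#\{r:f(\UU_r)=0\}}{\deg f},
\]
where $f$ ranges over the nonzero forms of positive degree.
\end{definition}

Clearly $1\leq\kappa\leq F$.

\begin{proposition}\label{pro-conc}
The concentration is unchanged by invariance transformations and by field extensions. It satisfies $\kappa\geq c\,F^{1-1/g}$.
\end{proposition}

\begin{proof}
Permutations and scalings do not change the number of zeros of a form. A trace transformation is an invertible linear change of the variables $x_{ij}$. Vanishing on a given sublist is a linear system in the coefficients of $f$, so the existence of a nonzero solution is unaffected by a field extension. Finally, $d=\lceil(g!F)^{1/g}\rceil$ satisfies $n_d>F$, so some nonzero form of degree $d$ vanishes on the whole list.
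\end{proof}

\begin{example}
If all the first factors have rank one, as in the usual algorithm, then a $2\times2$ minor vanishes on all of them. Hence $\kappa\geq F/2$.\fin
\end{example}

The next sections answer the following two questions.

\medskip
\emph{Which lists of matrices are the first factors of a decomposition with small excess?} See Sections~\ref{sec-lower} and~\ref{sec-upper}.

\medskip
\emph{How many terms are needed when the coefficients are restricted?} See Section~\ref{sec-discrete}.

\section{A lower bound on the excess}\label{sec-lower}

In this section we prove that $\kappa=O(E)$. We first rewrite \eqref{eq-PD}. Let
\[
D_{ij}=\diag\big(x_{ij}(\UU_1),\ldots,x_{ij}(\UU_F)\big).
\]
For $0\leq l<p$, let $v_l\in\K^{F\times n}$ be the matrix whose row $r$ is the transpose of column $l$ of $\VV_r$. For $0\leq k<m$, let $w_k\in\K^{n\times F}$ be the matrix whose column $r$ is the transpose of row $k$ of $\WW_r$. Taking matrix units for $\bA$ and $\bB$ in \eqref{eq-PD} gives
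\begin{equation}\label{eq-brent}
w_kD_{ij}v_l=\delta_{ki}\delta_{jl}I_n .
\end{equation}
We call the decomposition \emph{normalized} if $D_{00}=I_F$. Decompositions are assumed to be normalized in the next two subsections.

\subsection{A stability lemma}

Consider the following subspaces of $\K^F$:
\[
\cK=\bigcap_{k\geq0}\ker w_k,\qquad \cB=\sum_{l\geq1}\im v_l .
\]
By \eqref{eq-brent}, the $mn$ rows of the $w_k$ are linearly independent, so are the $pn$ columns of the $v_l$, and $\cB\subseteq\cK$. The quotient $\cQ=\cK/\cB$ therefore has dimension
\[
F-mn-(p-1)n=n+E .
\]
Put $\cT=\K^n$. For $i,j,k,l\geq1$, define
\begin{align*}
\xi_{ij}&=D_{i0}v_j,& \eta_{lj}&=D_{0l}v_j-\delta_{lj}v_0&&\text{as maps }\cT\to\cQ,\\
\pi_{ki}&=w_kD_{i0},& \sigma_{kl}&=w_kD_{0l}&&\text{as maps }\cQ\to\cT.
\end{align*}
These are well defined: by \eqref{eq-brent}, the first two matrices have their images in $\cK$, and the last two vanish on $\cB$. Since the $D_{ij}$ commute, \eqref{eq-brent} also gives
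\begin{align}
\sigma_{kl}\xi_{ij}-\pi_{ki}\eta_{lj}&=\delta_{ki}\delta_{lj}I_n,\label{eq-a}\\
\pi_{ki}\xi_{i'j}&=\pi_{ki'}\xi_{ij},\label{eq-b}\\
\sigma_{kl}\eta_{l'j}&=\sigma_{kl'}\eta_{lj}.\label{eq-c}
\end{align}

\begin{lemma}\label{lem-stab}
We have $E\geq0$, and $\rank\xi_{ij}\leq32E$ for all $i,j\geq1$.
\end{lemma}

\begin{proof}
Since $m,p\geq3$, we can select two positive row indices including $i$ and two positive column indices including $j$. We use only these, and relabel them so that all indices range over $\{1,2\}$. Let
\[
\cQ'=\{y\in\cQ:\pi_{12}y=\pi_{21}y=0,\ \pi_{11}y=\pi_{22}y\}.
\]
Let $\pi$ be the restriction of $\pi_{11}$ to $\cQ'$, and put $\cT_1=\pi(\cQ')$ and $b=\dim\cT_1$. Define $X:\cT^2\to\cQ^2$ and $Y:\cQ^2\to\cT^2$ by
\[
X(e_1,e_2)=(\xi_{i1}e_1+\xi_{i2}e_2)_{i=1,2},\qquad
Y(y_1,y_2)=(\pi_{k1}y_2-\pi_{k2}y_1)_{k=1,2}.
\]
By \eqref{eq-b}, $\im X\subseteq\ker Y$. Restricting $Y$ to $(\cQ')^2$ shows that $\cT_1^2\subseteq\im Y$. If $X(e_1,e_2)=0$, then \eqref{eq-a} gives
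\begin{equation}\label{eq-kerX}
\eta_{l1}e_1+\eta_{l2}e_2\in\cQ'\quad\text{and}\quad\pi(\eta_{l1}e_1+\eta_{l2}e_2)=-e_l\qquad(l=1,2).
\end{equation}
In particular, $\ker X\subseteq\cT_1^2$. Put
\[
s_1=\dim(\cT_1^2/\ker X),\quad s_2=\dim(\ker Y/\im X),\quad s_3=\dim(\im Y/\cT_1^2).
\]
Then $\rank X=2(n-b)+s_1$ and $\dim\ker Y=2(n+E)-2b-s_3$. Hence
\[
s_1+s_2+s_3=2E,
\]
which proves $E\geq0$. To bound $n-b$, we estimate the rank of $\sigma=(\sigma_{kl})_{k,l}:\cQ\to\cT^4$ from both sides.

\emph{Step 1: a lower bound for $\rank\sigma$.}
Let $\cT_2$ be the sum of the images of the four maps $\pi_{ki}$. It is the sum of the two coordinate projections of $\im Y$. Thus $\cT_1\subseteq\cT_2$ and $\dim\cT_2\leq b+2s_3$. By \eqref{eq-a},
\begin{equation}\label{eq-mod}
\sigma_{kl}\xi_{ij}e\equiv\delta_{ki}\delta_{lj}e\pmod{\cT_2}\qquad(e\in\cT).
\end{equation}
So $\sigma$ induces a surjection onto $(\cT/\cT_2)^4$, and $\rank\sigma\geq4(n-b)-16E$.

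\emph{Step 2: the kernel of $\pi$ is small.}
If $y\in\ker\pi$, then $(y,0)\in\ker Y$. For $y$ in a subspace of codimension at most $s_2$ in $\ker\pi$, we can therefore write $(y,0)=X(e_1,e_2)$. Applying $\sigma_{2l}$ to the second coordinate and using \eqref{eq-mod} gives $e_l\in\cT_2$ for $l=1,2$. Now
\[
\dim X(\cT_2^2)=2\dim\cT_2-\dim\ker X\leq4s_3+s_1 .
\]
Hence $\dim\ker\pi\leq s_1+s_2+4s_3\leq8E$.

\emph{Step 3: an upper bound for $\rank\sigma$.}
The vectors $e\in\cT_1$ with $X(e,0)=X(0,e)=0$ form a space of dimension at least $b-2s_1\geq b-4E$. For these vectors, \eqref{eq-kerX} gives $\eta_{lj}e\in\cQ'$ and $\pi\eta_{lj}e=-\delta_{lj}e$. Thus $\eta_{12}e$, $\eta_{21}e$ and $\eta_{11}e-\eta_{22}e$ lie in $\ker\pi$. By Step 2, all three vanish on a subspace of dimension at least $b-28E$. On this subspace $\eta_{11}$ is injective, and \eqref{eq-c} gives
\[
\sigma_{k1}\eta_{11}e=\sigma_{k1}\eta_{22}e=\sigma_{k2}\eta_{12}e=0,\qquad
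\sigma_{k2}\eta_{11}e=\sigma_{k1}\eta_{21}e=0 .
\]
Therefore $\rank\sigma\leq(n+E)-(b-28E)=(n-b)+29E$.

Steps 1 and 3 give $n-b\leq15E$. Finally, $\rank\xi_{ij}\leq\rank X=2(n-b)+s_1\leq32E$.
\end{proof}

\subsection{An approximate derivative}

We write $M\approx M'$ if $\rank(M-M')=O(E)$. This relation is preserved by multiplication with arbitrary matrices, by taking submatrices, and by sums of $O(1)$ terms. We write $[M,M']=MM'-M'M$.

\begin{proposition}\label{pro-deriv}
For every normalized $F$-PD of $\PhiMat$ there is a matrix $N\in\K^{F\times F}$ such that
\[
[D_{ij},N]\approx\delta_{i0}\delta_{j1}I_F\qquad\text{for all }i,j.
\]
\end{proposition}

These are the relations between $-\partial/\partial x_{01}$ and the operators of multiplication by the variables $x_{ij}$.

\begin{proof}
Say that $y\in\K^{F\times n}$ \emph{lies almost in $\cB$} if $y\approx\sum_{l\geq1}v_lc_l$ for some $n\times n$ matrices $c_l$. Equivalently, the induced map $\cT\to\K^F/\cB$ has rank $O(E)$. For such $y$ and any $k\geq0$, \eqref{eq-brent} gives
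\begin{equation}\label{eq-almost}
w_ky\approx0,\qquad w_kD_{ij}y\approx0\ \ (i\neq k),\qquad y\approx\sum_{l\geq1}v_l\,(w_kD_{kl}y).
\end{equation}
By Lemma~\ref{lem-stab}, $D_{k0}v_l$ lies almost in $\cB$ for $k,l\geq1$. The lemma and \eqref{eq-a} also give
\begin{equation}\label{eq-pieta}
\pi_{kk}\eta_{11}\approx-I_n\qquad(k\geq1).
\end{equation}
As $\dim\cQ=n+E$, the kernel of $\pi_{kk}$ has dimension $O(E)$. This yields a test: \emph{if $\im y\subseteq\cK$ and $w_kD_{k0}y\approx0$ for some $k\geq1$, then $y$ lies almost in $\cB$.}

\emph{Step 1: the action on $v_1,\ldots,v_{p-1}$.}
Fix $i\geq0$ and choose $k\in\{1,2\}\setminus\{i\}$. For $j\geq0$ and $l\geq1$,
\[
w_kD_{k0}(D_{ij}v_l)=w_kD_{ij}(D_{k0}v_l)\approx0
\]
by \eqref{eq-almost}. The matrices
\begin{equation}\label{eq-list}
D_{ij}v_l\quad(l\geq1,\ j\neq l)\qquad\text{and}\qquad D_{il}v_l-D_{i1}v_1\quad(l\geq1)
\end{equation}
have their images in $\cK$. By the test, they lie almost in $\cB$. This holds for every row index $i$.

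With the same choice of $k$, define
\[
t_{ij}=w_kD_{ij}D_{k1}v_1\in\K^{n\times n},\qquad z_i=D_{i1}v_1-v_1t_{i1}\in\K^{F\times n}.
\]
Apply the second relation of \eqref{eq-almost} to the matrices \eqref{eq-list} with row index $k$. This gives $w_kD_{ij}D_{kl'}v_l\approx\delta_{l'l}t_{ij}$ for $l,l'\geq1$. By the third relation of \eqref{eq-almost}, the matrices \eqref{eq-list} are then $\approx v_lt_{ij}$ and $\approx v_lt_{il}-v_1t_{i1}$, respectively. In other words,
\begin{equation}\label{eq-v}
D_{ij}v_l\approx v_lt_{ij}+\delta_{jl}z_i\qquad(i,j\geq0,\ l\geq1).
\end{equation}
Moreover, $w_hz_i=\delta_{hi}I_n$ for all $h,i\geq0$.

\emph{Step 2: the action on $z_0,\ldots,z_{m-1}$.}
Fix $h\geq0$ and put $y_{ij}=D_{ij}z_h-z_ht_{ij}$. Choose $l\in\{1,2\}\setminus\{j\}$. Repeated use of \eqref{eq-v} gives
\[
D_{ij}z_h\approx D_{ij}(D_{hl}v_l-v_lt_{hl})\approx D_{hl}v_lt_{ij}-v_lt_{ij}t_{hl}\approx z_ht_{ij}+v_l[t_{hl},t_{ij}].
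\]
So every $y_{ij}$ lies almost in $\cB$. Now choose a row index $k\notin\{i,h\}$. Since $w_kz_h=0$, we have $w_kD_{i'j'}z_h=w_ky_{i'j'}\approx0$ for all $i',j'$. For every $l\geq1$, it follows that
\[
w_kD_{kl}y_{ij}\approx w_kD_{ij}D_{kl}z_h=w_kD_{ij}z_ht_{kl}+w_kD_{ij}y_{kl}\approx0 .
\]
By the third relation of \eqref{eq-almost}, $y_{ij}\approx0$. Thus
\begin{equation}\label{eq-z}
D_{ij}z_h\approx z_ht_{ij}\qquad(h,i,j\geq0).
\end{equation}

\emph{Step 3: a triangular form.}
Let $\cZ=\sum_h\im z_h$. The relations $w_hz_i=\delta_{hi}I_n$ show that $\dim\cZ=mn$ and $\K^F=\cZ\oplus\cK$. Hence $\K^F/(\cZ+\cB)\cong\cQ$. By the definition of $z_0$, the map induced by $v_0$ into this quotient is $-\eta_{11}$. Its kernel has dimension $O(E)$ by \eqref{eq-pieta}. Since $\dim\cQ\geq n$, there is $v_0'\approx v_0$ such that
\[
\Psi=[\,z_{m-1},\ldots,z_0,\ v_1,\ldots,v_{p-1},\ v_0'\,]\in\K^{F\times(m+p)n}
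\]
has full column rank. The image of $\Psi$ has codimension $E$. So $D_{ij}v'_0\approx\Psi\gamma_{ij}$ for some block column $\gamma_{ij}$. We claim that the last block of $\gamma_{ij}$ is $\approx t_{ij}$.

Choose $k\in\{1,2\}\setminus\{i\}$. The matrix $w_kD_{ij}-t_{ij}w_k$ annihilates every $v_l$, $l\geq0$, by \eqref{eq-brent}. Its product with every $z_h$ is $\approx0$ by \eqref{eq-z}. Its product with $\Psi$ is therefore $\approx0$, and so $w_kD_{ij}\approx t_{ij}w_k$. The same two equations show that $\varphi=w_kD_{k0}-t_{k0}w_k$ satisfies $\varphi\Psi\approx[0,\ldots,0,I_n]$. Hence the last block of $\gamma_{ij}$ is
\[
\approx\varphi D_{ij}v_0=w_kD_{ij}D_{k0}v_0\approx t_{ij}w_kD_{k0}v_0=t_{ij},
\]
as claimed.

Together with \eqref{eq-v} and \eqref{eq-z}, this gives
\begin{equation}\label{eq-tri}
D_{ij}\Psi\approx\Psi T_{ij},
\end{equation}
where $T_{ij}$ is block upper triangular and all its $m+p$ diagonal blocks equal $t_{ij}$. Number the blocks from $1$. The block of $T_{ij}$ in position $(m,m+1)$ is the coefficient of $z_0$ in \eqref{eq-v} for $l=1$, namely $\delta_{i0}\delta_{j1}I_n$.

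\emph{Step 4: using that the $D_{ij}$ are diagonal.}
The proposition is unaffected by a permutation of the terms. By Gaussian elimination with row pivoting, we may thus assume that the top square submatrix of $\Psi$ is $LR$. Here $L$ is block lower triangular with invertible diagonal blocks $L_1,\ldots,L_{m+p}$, and $R$ is block upper triangular with identity diagonal blocks. Let $D^\circ_{ij}=\diag(D_{ij}^{(1)},\ldots,D_{ij}^{(m+p)})$ be the leading principal submatrix of $D_{ij}$ of the same size. Since $D_{ij}$ is diagonal, the top rows of \eqref{eq-tri} give
\[
L^{-1}D^\circ_{ij}L\approx RT_{ij}R^{-1}.
\]
The left side is block lower triangular and the right side is block upper triangular. Let $N_0$ be the $(m,m+1)$ block of $R$. Comparing the diagonal blocks and the $(m,m+1)$ blocks, we obtain
\[
L_s^{-1}D_{ij}^{(s)}L_s\approx t_{ij},\qquad 0\approx\delta_{i0}\delta_{j1}I_n-[t_{ij},N_0].
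\]
It remains to take $N=\diag(L_1N_0L_1^{-1},\ldots,L_{m+p}N_0L_{m+p}^{-1},0_{E\times E})$.
\end{proof}

\subsection{Counting first factors on a hypersurface}

The next lemma is a linear form of Pl\"unnecke's inequality. The proof is that of Petridis \cite{Pet12}; see \cite{Lec14} for earlier linear versions. Given commuting operators $X_1,\ldots,X_g$ on a finite-dimensional space and a subspace $G$, write $G^{[d]}$ for the span of the vectors $f(X_1,\ldots,X_g)y$ with $y\in G$ and $\deg f\leq d$.

\begin{lemma}\label{lem-plun}
If $\Gamma\neq0$ and $\dim\Gamma^{[1]}\leq\theta\dim\Gamma$, then some nonzero subspace $G\subseteq\Gamma$ satisfies $\dim G^{[d]}\leq\theta^d\dim G$ for all $d$.
\end{lemma}

\begin{proof}
Choose a nonzero $G\subseteq\Gamma$ that minimizes $\theta_0=\dim G^{[1]}/\dim G$. Then $\theta_0\leq\theta$. List the monomials of degree at most $d$ in $X_1,\ldots,X_g$ as $M_1,M_2,\ldots$, and put
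\[
G_a=M_1G+\cdots+M_aG,\qquad H_a=\{y\in G:M_ay\in G_{a-1}\},
\]
with $G_0=0$. Then $\dim G_a-\dim G_{a-1}=\dim G-\dim H_a$. By commutativity, $G_a^{[1]}=G_{a-1}^{[1]}+M_aG^{[1]}$ and $M_aH_a^{[1]}\subseteq G_{a-1}^{[1]}$. With the minimality of $\theta_0$, this gives
\[
\dim G_a^{[1]}-\dim G_{a-1}^{[1]}\leq\dim G^{[1]}-\dim H_a^{[1]}\leq\theta_0(\dim G-\dim H_a).
\]
Summing over $a$ yields $\dim G^{[d+1]}\leq\theta_0\dim G^{[d]}$, and the lemma follows by induction.
\end{proof}

We call an index $r$ a \emph{simple zero} of a form $f$ if $f(\UU_r)=0$ and some first partial derivative of $f$ is nonzero at $\UU_r$.

\begin{lemma}\label{lem-simple}
Let $\K$ be algebraically closed, and consider an $F$-PD of $\PhiMat$ with nonzero first factors. Then $E\geq0$, and every form of degree $d\geq1$ has $O(Ed)$ simple zeros.
\end{lemma}

\begin{proof}
Let $f$ be such a form. Apply a trace transformation, and replace $f(\UU)$ by $f(\QQ\UU\PP^{-1})$, so that the simple zeros are unchanged. We require that afterwards $x_{00}(\UU_r)\neq0$ for all $r$, and $\partial f/\partial x_{01}\neq0$ at every simple zero. Each condition is open in $(\PP,\QQ)$. It asks that a given nonzero linear functional be nonzero at a certain rank-one matrix, and this matrix ranges over all rank-one matrices as $(\PP,\QQ)$ varies. Rank-one matrices span the matrix space, so each condition can be met. Since $\mathrm{GL}(m)\times\mathrm{GL}(p)$ is irreducible, they can be met together. A scaling then normalizes the decomposition and preserves the conditions. Lemma~\ref{lem-stab} gives $E\geq0$.

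Suppose that $f$ has $s>0$ simple zeros. Take the principal submatrices of the $D_{ij}$, $(i,j)\neq(0,0)$, indexed by these zeros. Call them $\Delta_1,\ldots,\Delta_g$, with $\Delta_1$ coming from $D_{01}$. Let $N'$ be the corresponding submatrix of the matrix $N$ of Proposition~\ref{pro-deriv}. As the $D_{ij}$ are diagonal,
\[
\rank\big([\Delta_a,N']-\delta_{a1}I_s\big)\leq\rho\qquad(1\leq a\leq g)
\]
for some $\rho=O(E)$. Set $x_{00}=1$ in $f$. Then $f(\Delta)=0$, while $(\partial_1f)(\Delta)$ is invertible.

The operators
\[
X_a=\begin{bmatrix}\Delta_a&0\\ \delta_{a1}I_s&\Delta_a\end{bmatrix}
\qquad\text{commute, and}\qquad
f(X)=\begin{bmatrix}0&0\\(\partial_1f)(\Delta)&0\end{bmatrix}.
\]
Let $\Gamma=\{(y,-N'y):y\in\K^s\}$. We have
\[
X_a(y,-N'y)=(\Delta_ay,-N'\Delta_ay)+\big(0,(\delta_{a1}I_s-[\Delta_a,N'])y\big),
\]
so $\dim\Gamma^{[1]}\leq s+g\rho$. On the other hand, $f(X)$ maps $\Gamma$ injectively into $0\oplus\K^s$, which meets $\Gamma$ only in $0$. Thus $\dim G^{[d]}\geq2\dim G$ for every subspace $G\subseteq\Gamma$. Lemma~\ref{lem-plun} now gives
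\[
2\leq(1+g\rho/s)^d\leq\exp(g\rho d/s),
\]
that is, $s\leq g\rho d/\log2$.
\end{proof}

For the other zeros we use a theorem of Ein, Lazarsfeld and Smith \cite{ELS01}, extended to all characteristics by Hochster and Huneke \cite{HocHun02}. It states that an ideal $J$ in a regular ring containing a field, whose associated primes have height at most $g$, satisfies $J^{(gk)}\subseteq J^k$. Here $J^{(gk)}$ is the symbolic power. Take $k=2$ and let $J$ be the ideal of finitely many points of $\mathbb{P}^g$. We obtain the following statement.
\begin{itemize}
\item[$(*)$] If a nonzero form of degree $d$ vanishes to order at least $2g$ at each point of a finite subset of $\mathbb{P}^g$, then some nonzero form of degree at most $d/2$ vanishes on that subset.
\end{itemize}

We can now prove the main result of this section.

\begin{theorem}\label{thm-lower}
Let $m,p\geq3$. Over any field, every $F$-PD of $\PhiMat$ satisfies
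\[
F-(m+p)n\geq c\,\kappa(\UU_{[F]}).
\]
\end{theorem}

\begin{proof}
By Proposition~\ref{pro-conc}, we may assume that $\K$ is algebraically closed. Deleting a term with $\UU_r=0$ lowers $E$ by one and $\kappa$ by at most one. Taking $c\leq1$, we may thus assume that all $\UU_r$ are nonzero.

Let $\Lambda=\{0,\ldots,2g-1\}^{g+1}$, and write $\partial^a$ for the iterated partial derivative with multi-index $a\in\Lambda$. By Lemma~\ref{lem-simple}, there is $\beta=O(E)$ such that, for every form $f$ of degree $d$, the forms $\partial^af$ with $a\in\Lambda$ have at most $\beta d$ simple zeros in total. We prove by induction on $d$ that a nonzero form $f$ of degree $d$ vanishes at no more than $2\beta d$ of the $\UU_r$. This is clear for $d=0$.

Let $Z=\{r:f(\UU_r)=0\}$, and let $Z'\subseteq Z$ be the set of indices at which all $\partial^af$, $a\in\Lambda$, vanish. For $r\in Z\setminus Z'$, choose $a\in\Lambda$ of least total order with $\partial^af(\UU_r)\neq0$. Then $a\neq0$. Lowering a positive entry of $a$ by one gives a derivative of which $r$ is a simple zero. Hence $\lvert Z\setminus Z'\rvert\leq\beta d$.

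It suffices to find a nonzero form of degree at most $d/2$ that vanishes on $Z'$, for then $\lvert Z'\rvert\leq\beta d$ by induction. If the characteristic is $0$ or at least $2g$, Taylor's formula shows that $f$ vanishes to order at least $2g$ on $Z'$, and $(*)$ applies. If the characteristic is a prime $\ell<2g$, write
\[
f=\sum_{a\in\{0,\ldots,\ell-1\}^{g+1}}x^af_a^{\,\ell},
\]
where the $f_a$ are forms of degree at most $d/\ell$. Choose $a$ of largest total order with $f_a\neq0$. Then $a\in\Lambda$ and $\partial^af=a!\,f_a^{\,\ell}$, with $a!\neq0$ in $\K$. So $f_a$ vanishes on $Z'$. This completes the induction and shows that $\kappa\leq2\beta=O(E)$.
\end{proof}

\section{Decompositions with prescribed first factors}\label{sec-upper}

We now turn to the converse. A list of $n_d$ matrices in $\K^{p\times m}$ is \emph{$d$-unisolvent} if evaluation at these matrices is a bijection $S_d\to\K^{n_d}$. If no nonzero form of degree $d$ vanishes on a collection of matrices, then their evaluation functionals span $S_d^*$. Such a collection therefore contains a $d$-unisolvent list.

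\begin{proposition}\label{pro-leibniz}
Let $d\geq1$. Take $p$ lists that are $(d+1)$-unisolvent and $m$ lists that are $d$-unisolvent. Their concatenation is the list of first factors of a decomposition of $\Phi_{m,p,n_d}$ with excess $pg\,n_d/(d+1)$. The terms of this decomposition are linearly independent.
\end{proposition}

\begin{proof}
Identify $\K^{n_d}$ with $S_d$ through the monomial basis. The rows of $\bB$ become forms $f_0,\ldots,f_{p-1}$. Let $a=\sum_{i,j}\bA_{ij}x_{ij}$, so that $a(\UU)=\trace(\UU\bA)$. By the Leibniz rule, row $i$ of $\bA\bB$ is
\begin{equation}\label{eq-leibniz}
\sum_j\bA_{ij}f_j=\sum_j\frac{\partial(af_j)}{\partial x_{ij}}-a\,h_i,\qquad\text{where }h_i=\sum_j\frac{\partial f_j}{\partial x_{ij}} .
\end{equation}
So $\bA\bB$ is a linear function of the $p$ forms $af_j\in S_{d+1}$ and the $m$ forms $ah_i\in S_d$. Assign one of the lists to each of these forms, and recover the form by interpolation from its values on that list. The value at $\UU$ is $\trace(\UU\bA)$ times a linear function of $\bB$. This gives a decomposition with $pn_{d+1}+mn_d$ terms, whose excess is $p(n_{d+1}-n_d)$.

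The terms are independent if the tuples $((af_j)_j,(ah_i)_i)$ span $S_{d+1}^p\oplus S_d^m$. By \eqref{eq-leibniz}, it is equivalent to show that the pairs $((af_j)_j,\bA\bB)$ span this space. Their first components span $S_{d+1}^p$. Let $x_{kl}\mu$ be a monomial of degree $d$, let $i$ be a row index, and choose $j\neq l$. Consider the two inputs $(a,f_j)=(x_{ij},x_{kl}\mu)$ and $(a,f_j)=(x_{kl},x_{ij}\mu)$, with all other rows of $\bB$ zero. They have the same first component, and their products $\bA\bB$ differ by $x_{kl}\mu$ in row $i$. These differences span $0\oplus S_d^m$.
\end{proof}

For a list $\UU_{[F]}$, let $n(\UU_{[F]})$ be the largest $n$ such that some $F$-PD of $\PhiMat$ has these first factors. We put $n(\UU_{[F]})=0$ if there is none.

\begin{theorem}\label{thm-main}
Let $m,p\geq3$. Over any field, every list $\UU_{[F]}$ with concentration $\kappa$ satisfies
\[
c\,\kappa\;\leq\;F-(m+p)\,n(\UU_{[F]})\;\leq\;C\,\kappa\log(2F/\kappa).
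\]
\end{theorem}

\begin{proof}
The lower bound is Theorem~\ref{thm-lower}, or the inequality $\kappa\leq F$ if $n(\UU_{[F]})=0$.

For the upper bound, note that any sublist with more than $\kappa d$ members contains a $d$-unisolvent list, for every $d\geq1$. Applying this to a sublist with $\lfloor\kappa d\rfloor+1$ members shows that $n_d\leq2\kappa d$ whenever $\kappa d<F$.

Put $\tau=(m+p)\kappa$. We use up the list in rounds. Suppose that $s\geq6\tau$ members are unused, and define $d\geq1$ by $d+1=\lfloor s/(3\tau)\rfloor$. Proposition~\ref{pro-leibniz} requires
\[
u=pn_{d+1}+mn_d\leq2\tau(d+1)\leq2s/3
\]
members. Since $s/3>\kappa(d+1)$, the $m+p$ unisolvent lists can be extracted from the unused members one after another. As $d+1\geq s/(6\tau)$, the resulting decomposition has excess at most
\[
\frac{gu}{d+1}\leq6g\tau\,\frac us\leq6g\tau\log\frac{s}{s-u}.
\]
We stop when fewer than $6\tau$ members remain, and give these members zero second and third factors. Every round leaves at least $2\tau\geq\kappa$ members, so the logarithms add up to at most $\log(F/\kappa)$. Applying the decompositions of the rounds to disjoint groups of columns gives a total excess of at most $6\tau+6g\tau\log(F/\kappa)$.
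\end{proof}

\begin{corollary}\label{cor-iff}
Let $m,p\geq3$, and consider a sequence of lists $\UU_{[F]}$ with $F\to\infty$. Then $F/n(\UU_{[F]})\to m+p$ if and only if, for each fixed $d$, the largest number of members on a hypersurface of degree $d$ is $o(F)$.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm-main}, the first condition is equivalent to $\kappa=o(F)$. Let $\nu(d)$ be the number in the second condition. It is nondecreasing in $d$, so $\nu(d)/d\leq\kappa\leq\max\{\nu(d),F/d\}$ for every $d\geq1$.
\end{proof}

\section{Rank, discretizability and equivalence classes}\label{sec-discrete}

\subsection{The rank with restricted first factors}

Let $\cX$ be a subset that spans $\K^{p\times m}$. Let $\deg\cX\geq2$ be the least degree of a nonzero form that vanishes on $\cX$, with $\deg\cX=\infty$ if there is none. Let $\rank_\cX\PhiMat$ be the least $F$ for which some $F$-PD is equivalent to one with all first factors in $\cX$. For this quantity the logarithm of Theorem~\ref{thm-main} disappears.

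\begin{theorem}\label{thm-restricted}
Let $m,p\geq3$. For every field, every spanning set $\cX$ and every $n\geq1$,
\[
\rank_\cX\PhiMat=(m+p)n+\Theta\Big(n^{1-1/(mp-1)}+\frac n{\deg\cX}\Big).
\]
In particular, with the convention $n/\lvert\K\rvert=0$ for infinite fields,
\[
\rank\PhiMat=(m+p)n+\Theta\big(n^{1-1/(mp-1)}+n/\lvert\K\rvert\big).
\]
\end{theorem}

\begin{proof}
Write $\delta=\deg\cX$. A list of $F$ elements of $\cX$ has $\kappa\geq F/\delta$, and $\kappa\geq cF^{1-1/g}$ by Proposition~\ref{pro-conc}. Since $F\geq n$, Theorem~\ref{thm-lower} gives the lower bound.

For the upper bound, suppose first that $\delta=2$. Choose a basis in $\cX$ and expand $\bA$ in the dual basis. Each of the $mp$ summands can be multiplied by $\bB$ with $mn$ terms. The total is $O(n)$, as required.

Now let $\delta\geq3$. Proposition~\ref{pro-leibniz} can be applied with elements of $\cX$, repeated as needed, for every $1\leq d\leq\delta-2$. Suppose that $n\leq n_d$ for some such $d$, and take the least one. Then $n_{d-1}\leq n\leq n_d$. Discarding $n_d-n$ columns gives a decomposition with excess at most
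\[
(m+p)(n_{d+1}-n_{d-1})=O(d^{g-1})=O(n^{1-1/g}).
\]
Otherwise $\delta$ is finite, and we take $d=\delta-2$. Split the columns into $\lfloor n/n_d\rfloor$ groups of size $n_d$ and a remainder. The groups contribute an excess of at most $pgn/(\delta-1)$. The remainder is covered by the previous case.

Finally, let $\cX=\K^{p\times m}$. If $\K$ is infinite, then $\deg\cX=\infty$. If $\lvert\K\rvert=k$ is finite, then no nonzero polynomial of degree less than $k$ vanishes everywhere, while $x_{00}^kx_{01}-x_{00}x_{01}^k$ does. Thus $k\leq\deg\cX\leq k+1$.
\end{proof}

\begin{remark}
Some condition on $m$ and $p$ is needed, since $\Phi_{2,2,n}$ has rank $\lceil7n/2\rceil$ \cite{HopKer71,Shi26}. Our results are of interest for large $n$. For $m=p=3$, Proposition~\ref{pro-leibniz} uses $6+24/(d+1)$ terms per column, which improves on Smirnov's $20/3$ only when $d\geq36$.\fin
\end{remark}

\subsection{Discretizable decompositions}

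From now on $\K=\R$. We first restrict the number of values that the coefficients may take.

\begin{corollary}\label{cor-alphabet}
Let $m,p\geq3$, let $H\geq1$ be an integer, and let $\cX=\{0,\pm1,\ldots,\pm H\}^{p\times m}$. Then
\[
\rank_\cX\PhiMat=(m+p)n+\Theta\big(n^{1-1/(mp-1)}+n\,H^{-mp/(mp-1)}\big).
\]
The lower bound holds for any set of at most $2H+1$ real numbers in place of $\{0,\pm1,\ldots,\pm H\}$. In particular, the first factors of every optimal real decomposition have at least $c\,n^{1/(mp)}$ distinct entries.
\end{corollary}

\begin{proof}
Any $(2H+1)^{g+1}$ matrices are zeros of a nonzero form of degree $O(H^{(g+1)/g})$, by counting coefficients. This gives the lower bounds. The last assertion follows because an optimal decomposition has excess $O(n^{1-1/g})$.

It remains to show that $\deg\cX\geq\frac12H^{(g+1)/g}$. We may assume $H\geq2$. By Bertrand's postulate, there is a prime $\ell$ between $\frac12H^{(g+1)/g}$ and $H^{(g+1)/g}$. We claim that every line through the origin of $\mathbb{F}_\ell^{g+1}$ contains a nonzero vector that is the reduction of an element of $\cX$. This is clear if $\ell\leq H$. Otherwise, note that $(H+1)^{g+1}>\ell^g$. Two distinct vectors of $\{0,\ldots,H\}^{g+1}$ are therefore congruent modulo the line, and their difference proves the claim.

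A nonzero form of least degree that vanishes on $\cX$ can be chosen with coprime integer coefficients. By the claim, its reduction modulo $\ell$ is a nonzero form that vanishes on all of $\mathbb{F}_\ell^{g+1}$. Its degree is thus at least $\ell$.
\end{proof}

Corollary~\ref{cor-alphabet} restricts only the first factors. Next we restrict the denominators in all three factors.

\begin{corollary}\label{cor-denom}
Let $m,p\geq3$.
\begin{enumerate}
\item[(i)] Let $M$ be a nonzero integer, and let $\ell$ be the least prime that does not divide $M$. The least number of terms in a decomposition of $\PhiMat$ with all entries in $\Z[1/M]$ is
\[
(m+p)n+\Theta\big(n^{1-1/(mp-1)}+n/\ell\big).
\]
\item[(ii)] For $n\geq C$, if an optimal real decomposition of $\PhiMat$ is discretizable with parameter $q$, then $\lvert q\rvert\leq\exp(-c\,n^{1/(mp-1)})$.
\end{enumerate}
\end{corollary}

\begin{proof}
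(i) Such a decomposition can be reduced modulo $\ell$, so the lower bound follows from Theorem~\ref{thm-restricted} over $\mathbb{F}_\ell$. For the upper bound, use the usual algorithm if $\ell=2$. Otherwise, follow the proof of Theorem~\ref{thm-restricted} with $\ell$ in place of $\delta$. Only interpolation in degrees $d<\ell$ occurs. Use the points with $x_{00}=1$ whose other coordinates $y_1,\ldots,y_g$ are nonnegative integers with sum at most $d$. The polynomials $\prod_a\binom{y_a}{b_a}$ with $\sum_ab_a\leq d$ have a unitriangular evaluation matrix at these points. Their coefficients lie in $\Z[1/d!]\subseteq\Z[1/M]$. Hence evaluation, interpolation and differentiation are all defined over $\Z[1/M]$.

(ii) For a discrete decomposition with parameter $q$, a diagonal entry of $w_0D_{00}v_0=I_n$ gives $q^3M=1$ for some integer $M$. After the scaling $(q^{-1},q^{-1},q^2)$, all entries lie in $\Z[1/M]$. If the decomposition is optimal, its excess is $O(n^{1-1/g})$. By (i), every prime less than $cn^{1/g}$ then divides $M$. Chebyshev's lower bound for the product of these primes gives $\lvert M\rvert\geq\exp(cn^{1/g})$ for large $n$.
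\end{proof}

For example, decompositions with dyadic coefficients have excess at least $cn$, so they are not even asymptotically optimal.

\subsection{Equivalence classes of decompositions}

The \emph{clustering number} of $\UU_{[F]}$ is the largest number of nonzero independent subspaces whose union contains all the $\UU_r$. The equivalence test of \cite{Ber22} assumes that this number equals one for at least one of the three lists of factors \cite[Assumption~4.1]{Ber22}.

\begin{corollary}
Let $m,p\geq3$. In every optimal real decomposition of $\PhiMat$, all but $O(n^{1-1/(mp-1)})$ first factors have full rank. If $n\geq C$, the first factors have clustering number one.
\end{corollary}

\begin{proof}
Theorems~\ref{thm-lower} and~\ref{thm-restricted} give $\kappa=O(n^{1-1/g})$. A fixed maximal minor vanishes at all rank-deficient first factors, so there are at most $\min\{m,p\}\,\kappa$ of them. If the clustering number is at least two, the first factors lie in a union of two hyperplanes. Then $\kappa\geq F/2\geq n/2$, which is impossible for large $n$.
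\end{proof}

Finally, the two phenomena observed in the experiments of \cite{Ber22} occur with probability one for decompositions whose excess is optimal up to a constant factor.

\begin{corollary}
Let $m,p\geq3$, $d\geq1$, $n=n_d$ and $F=pn_{d+1}+mn_d$, so that $F=(m+p)n+\Theta(n^{1-1/(mp-1)})$. Draw two lists of $F$ real $p\times m$ matrices independently from a distribution with a density. Almost surely, each is the list of first factors of an $F$-PD of $\PhiMat$ with linearly independent terms, the two decompositions are inequivalent, and neither is discretizable with any parameter.
\end{corollary}

\begin{proof}
Unisolvence is the nonvanishing of a nonzero polynomial, so Proposition~\ref{pro-leibniz} applies almost surely. The lists obtained from a given list by invariance transformations form a semialgebraic set of dimension at most $F+m^2+p^2<mpF$. This is a null set, which proves inequivalence. The first factors of a discretizable decomposition can be transformed into a list of integer matrices, and there are only countably many such lists.
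\end{proof}

\section{Conclusions}

For fixed $m,p\geq3$, we have shown that the concentration of a list of first factors determines the excess of its best decomposition, up to a logarithmic factor. This characterizes the lists that support asymptotically optimal algorithms. It also gives the order of the second term of the rank over every field, and the cost of restricting the first factors to any spanning set. In long formats, a fixed finite set of coefficients always costs a constant fraction of the multiplications, whatever invariance transformations are used.

Several questions remain. We do not know whether the logarithm in Theorem~\ref{thm-main} is necessary, and we have not determined the constant in the second term of the rank. We have characterized first factors but have not classified the second and third factors, and the families of inequivalent decompositions that we obtain are near-optimal rather than optimal. Lastly, Corollary~\ref{cor-denom} leaves open whether the real rank is always attained with rational coefficients when the denominators are unrestricted.

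\end{document}
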